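# A Dimension-Dependent Error Threshold for the Inexact Entropic Proximal Point Algorithm with Smooth Strongly Convex Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration

$$x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\qquad f(x^k)\le f(x^{k-1}),$$

for a closed proper convex function $f$ on $R^n$, $n\ge2$, without assuming that the iterates are bounded. Let $h$ be strongly convex with Lipschitz gradient, let the steps be constant, and let $\varepsilon_k\to0$ with $k\varepsilon_k$ positive and nondecreasing. We prove that $f(x^k)\to\inf f$ for every $f$ and every such sequence if and only if

$$\sum_k\frac{1}{k\,(k\varepsilon_k)^{n/2}}=+\infty .$$

Thus errors $(\log k)^\beta/k$ are tolerated exactly when $\beta\le 2/n$. Under the same assumptions, we determine how slowly the values can converge on solvable problems, and we show that without the descent test the criterion becomes $\varepsilon_k=O(1/k)$. Both criteria are also proved for variable steps.

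**Keywords:** Convex optimization, Bregman distance, Nonsummable errors, Lower bounds.

## 1. Introduction

Consider the convex problem

$$(P):\ \min\{f(x),\ x\in R^n\},$$

where $f$ belongs to the set $\Gamma_0(R^n)$ of closed proper convex functions. Following the work of Rockafellar [13], Auslender [2] studied the proximal method in which each subproblem is solved within $\varepsilon_k$ in value. Kabbadj [11] replaced the squared norm by an entropic (Bregman) distance,

$$x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},$$

and added the descent test $f(x^k)\le f(x^{k-1})$. For steps bounded away from zero, he proved that $\varepsilon_k\to0$ implies $f(x^k)\to\inf f$, provided that $\{x^k\}$ is bounded.

We ask how large the errors may be when boundedness is not assumed. For the Euclidean kernel and constant steps, the estimate of Schmidt, Le Roux and Bach [14] gives convergence on solvable problems when $\varepsilon_k=o(1/k)$, but not when $\varepsilon_k=1/k$. This is the best order known to us for this error test. We show that the true threshold is larger and depends on the dimension.

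Put $\theta_k=\lambda_k/(\lambda_1+\dots+\lambda_k)$. Suppose that $n\ge2$, that $h$ is strongly convex with Lipschitz gradient, that $\sum\lambda_k=+\infty$, and that $\varepsilon_k\to0$ with $\varepsilon_k/\theta_k$ positive and nondecreasing. Our main result, Theorem 4.6, says that the algorithm with descent test is always minimizing if and only if

$$\sum_k\theta_k\,(\theta_k/\varepsilon_k)^{n/2}=+\infty .$$

When the series converges, the algorithm can fail on a $C^\infty$ convex function that has minimizers. Without the descent test, the criterion is $\varepsilon_k=O(\theta_k)$.

Some restriction on the kernel is needed. For one kernel with a boundary, allowed in [11], no positive sequence of errors guarantees convergence (Proposition 4.9).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $t_+=\max(t,0)$. The letters $C,C'$ stand for positive constants that do not depend on the running indices. We also use:

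- (1). $\operatorname{dom}f=\{x:\ f(x)<+\infty\}$,
- (2). $\partial_\varepsilon f(x)=\{g:\ f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\ \ \forall y\}$,
- (3). $\varepsilon\text{-Argmin}f=\{x:\ f(x)\le\inf f+\varepsilon\}$.

## 2. Preliminaries

For a convex function $h$ differentiable at $y$, put

$$D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$

We use two hypotheses on $h$, with constants $0<\mu\le L$.

$H_1$: $h$ is differentiable on $R^n$ and $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

$H_2$: $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$ for all $x,y$.

Integration along segments gives

$$\tfrac\mu2\|x-y\|^2\le D_h(x,y)\le\tfrac L2\|x-y\|^2. \tag{1}$$

**Lemma 2.1** ([6]). *If $h$ is finite at $a$ and differentiable at $b$ and $c$, then*

$$D_h(a,b)+D_h(b,c)-D_h(a,c)=\langle a-b,\nabla h(c)-\nabla h(b)\rangle .$$

The exponent $n/2$ comes from the next lemma. Counting caps on an outer parallel body is an idea of Dudley [8] and of Bronshtein and Ivanov [5]. Here each cap is also swept along a ray.

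**Lemma 2.2.** *Let $n\ge2$, and let $\{w_j\}$, $\{\nu_j\}$ be finite or infinite sequences of unit vectors of $R^n$ such that*

$$t_j:=\langle\nu_j,w_j\rangle>0,\qquad\langle\nu_j,w_i\rangle\le t_j/8\quad\text{for } i>j.$$

*Then $\sum_jt_j^{n/2}\le C_n$, where $C_n$ depends only on $n$.*

*Proof.* Put

$$E_j=\{sw_j+z:\ \tfrac12\le s\le1,\ \|z\|\le1,\ \langle\nu_j,z\rangle\ge1-t_j/4\}.$$

The form $\langle\nu_j,\cdot\rangle$ is at least $1+t_j/4$ on $E_j$, and at most $1+t_j/8$ on $E_i$ for $i>j$. So the $E_j$ are disjoint subsets of the ball of radius $2$. It suffices to show that $\operatorname{vol}E_j\ge c_nt_j^{n/2}$ for some $c_n>0$.

If $1/2<t_j\le1$, this holds because $E_j$ contains a translate of a cap of height $1/8$ of the unit ball.

If $t_j\le1/2$, write $w_j=t_j\nu_j+(1-t_j^2)^{1/2}e$, where $e$ is a unit vector orthogonal to $\nu_j$. The set

$$Z=\{\alpha\nu_j+z':\ 1-t_j/4\le\alpha\le1-t_j/8,\ \ z'\perp\nu_j,\ z'\perp e,\ \ \|z'\|^2\le t_j/8\}$$

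lies in the unit ball and in the hyperplane $e^\perp$. Its $(n-1)$-dimensional volume is $\omega_{n-2}(t_j/8)^{n/2}$, where $\omega_m$ is the volume of the unit ball of $R^m$ and $\omega_0=1$. The set $E_j$ contains the cylinder $Z+[\frac12,1]w_j$, whose height is $\frac12(1-t_j^2)^{1/2}\ge\frac14$. This gives the required bound. $\square$

**Proposition 2.3.** *Let $n\ge2$, $z_j,g_j\in R^n$ and $r_j>0$. Suppose that:*

- (1). $\|z_j\|\le r_j$, *and* $r_i\ge32\,r_j$ *for* $i>j$;
- (2). $p_j:=\langle g_j,z_j\rangle>0$, *and* $\langle g_j,z_i\rangle\le2p_j$ *for* $i>j$.

*Then*

$$\sum_j\Big(\frac{p_j}{\|g_j\|\,r_j}\Big)^{n/2}\le2C_n .$$

*Proof.* Put $w_j=z_j/\|z_j\|$, $\nu_j=g_j/\|g_j\|$ and $t_j=\langle\nu_j,w_j\rangle$. For $m\ge0$, let

$$J_m=\{j:\ 2^{-m-1}r_j<\|z_j\|\le2^{-m}r_j\}.$$

If $i>j$ both belong to $J_m$, then $\|z_i\|\ge16\|z_j\|$, so

$$\langle\nu_j,w_i\rangle\le\frac{2p_j}{\|g_j\|\|z_i\|}\le\frac{t_j}8 .$$

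Lemma 2.2 therefore applies to $J_m$. On $J_m$ we have $p_j/(\|g_j\|r_j)\le2^{-m}t_j$. Hence the whole sum is at most $C_n\sum_m2^{-mn/2}\le2C_n$. $\square$

The lower bounds need a converse in which the cuts are linked along a path.

**Definition 2.4.** A sequence $\{q_j\}_{j\ge1}$ of positive numbers has the *chain property* in a Hilbert space $E$ if there are bounded sequences $\{v_j\}_{j\ge0}$ and $\{\nu_j\}_{j\ge1}$ in $E$ such that

$$\langle\nu_j,v_{j-1}\rangle\ge q_j,\qquad\langle\nu_j,v_j\rangle\ge q_j,\qquad\langle\nu_j,v_i\rangle\le0\quad\text{for } i>j. \tag{2}$$

The construction below uses the lifting to a paraboloid known from the theory of Voronoi diagrams [10]. Its successive layers are in the spirit of the nested convex sets in the planar counterexample of Bolte, Daniilidis, Ley and Mazet [4].

**Proposition 2.5.** *Let $n\ge2$. A positive sequence $\{q_j\}$ has the chain property:*

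- (a). *in $R^n$, if it is nonincreasing and $\sum q_j^{n/2}<+\infty$;*
- (b). *in $R^n$, if $\sum q_j<+\infty$;*
- (c). *in $\ell^2$, if it is bounded.*

*Proof.* After scaling we may suppose that $q_j\le1$.

(a). Let $m=n-2$. We divide the positive integers into consecutive intervals $I_1,I_2,\dots$ as follows. If $I_s$ starts at $j_s$, put

$$Q_s=q_{j_s},\qquad N_s=\lfloor Q_s^{-1/2}\rfloor,\qquad d_s=1/N_s,$$

and let $I_s$ have $(N_s+1)^m$ elements. Then $Q_s\le d_s^2\le4Q_s$.

Put $T_s=\sum_{j\in I_s}q_j^{n/2}$. By monotonicity, $T_s\ge Q_s^{-m/2}Q_{s+1}^{n/2}$. If $Q_{s+1}>Q_s/2$, this gives $Q_{s+1}\le2^{m/2}T_s$. In every case,

$$Q_{s+1}\le Q_s/2+2^{m/2}T_s .$$

Since $\sum T_s<+\infty$, we get $\sum Q_s<+\infty$, and so $\sum d_s^2<+\infty$.

The grid $\{0,d_s,2d_s,\dots,1\}^m$ can be listed without repetition so that consecutive points are at distance $d_s$, the first point is any given vertex of $[0,1]^m$, and the last point is a vertex. This follows by induction on $m$, by running through parallel slices alternately forwards and backwards. For $m=0$ the grid is a single point.

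Put $\xi_0=0$, and let $\{\xi_j\}_{j\in I_s}$ be such a list, starting at $\xi_{j_s}=\xi_{j_s-1}$. Put $b_0=0$ and, for $j\in I_s$,

$$b_j=2\sum_{s'<s}d_{s'}^2,\qquad c_j=\frac{\xi_{j-1}+\xi_j}2,\qquad\rho_j=\|\xi_j-c_j\|\in\{0,d_s/2\}.$$

Define the following vectors of $R^m\times R\times R$:

$$v_j=(\xi_j,\ \|\xi_j\|^2+b_j,\ 1),\qquad\nu_j=(2c_j,\ -1,\ b_j+\rho_j^2+d_s^2-\|c_j\|^2).$$

Both sequences are bounded, and for $j\in I_s$,

$$\langle\nu_j,v_i\rangle=d_s^2+\rho_j^2-\|\xi_i-c_j\|^2-(b_i-b_j).$$

There are three cases to check.

- If $i\in\{j-1,j\}$, this is at least $d_s^2\ge Q_s\ge q_j$.
- If $i>j$ and $i\in I_s$, then $\xi_i$ is a grid point other than $\xi_{j-1}$ and $\xi_j$. The point $c_j$ is either the grid point $\xi_j$ or the midpoint of the grid edge $[\xi_{j-1},\xi_j]$. In both situations $\|\xi_i-c_j\|^2\ge\rho_j^2+d_s^2$.
- If $i$ lies in a later interval, then $b_i-b_j\ge2d_s^2\ge\rho_j^2+d_s^2$.

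This proves (2).

(b). Use the same construction in $R^2\subset R^n$. Each $I_s$ is then a singleton and $Q_s=q_s$, so monotonicity is not needed.

(c). Take an orthonormal sequence $\{e_j\}_{j\ge0}$, and put $v_j=e_j$ and $\nu_j=e_{j-1}+e_j$. $\square$

## 3. Proximal Point Algorithm

Given $\lambda_k>0$ and $\varepsilon_k>0$, a *run* for $f$ is a sequence that satisfies

$$P(h):\quad x^k\in\varepsilon_k\text{-Argmin}\,\Phi_k,\qquad\Phi_k=f+\lambda_k^{-1}D_h(\cdot,x^{k-1}),\qquad k\ge1.$$

A run is *descending* if $f(x^k)\le f(x^{k-1})$ for all $k$. It is *minimizing* if $f(x^k)\to\inf f$. We recall the closest earlier results for comparison; our proofs do not use them.

For $h=\frac12\|\cdot\|^2$, Auslender [2] obtained minimizing runs when $f$ has compact sublevel sets.

Kabbadj works with an open convex set $S$ and a class $C(S)$ of kernels. These are continuous and strictly convex on $\overline S$ and continuously differentiable on $S$, and the partial sublevel sets of $D_h$ are bounded. Moreover, $y^k\to y$ implies $D_h(y,y^k)\to0$, while $D_h(x^k,y^k)\to0$ and $x^k\to x\in S$ imply $y^k\to x$.

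**Theorem 3.1** ([11], Theorems 4.5 and 4.9). *Suppose that:*

- (1). $h\in C(S)$, $\operatorname{Im}\nabla h=R^n$ *and* $\overline{\operatorname{dom}f}\subset S$;
- (2). $\inf\lambda_k>0$ *and* $\varepsilon_k\to0$;
- (3). $\{x^k\}$ *is a bounded descending run.*

*Then the run is minimizing. It converges to a minimizer if, in addition, $h$ is $C^2$ and strongly convex, $D_h$ is jointly convex, and $\sum\sqrt{\lambda_k\varepsilon_k}<+\infty$.*

Under $H_1$ and $H_2$, condition (1) of this theorem holds with $S=R^n$ for every $f$.

**Theorem 3.2** ([14], Proposition 1 with zero smooth part). *Let $h=\frac12\|\cdot\|^2$, $\lambda_k=\lambda$ and $x^*\in\operatorname{Argmin}f$. Then every run satisfies*

$$\min_{1\le i\le k}f(x^i)-f(x^*)\le\frac1{2\lambda k}\Big(\|x^0-x^*\|+2\sum_{i\le k}\sqrt{2\lambda\varepsilon_i}+\Big(2\lambda\sum_{i\le k}\varepsilon_i\Big)^{1/2}\Big)^2 .$$

Barré, Taylor and Bach [3] compare the usual error tests and develop tight worst-case bounds that are uniform in the dimension. For Bregman kernels, Eckstein [9] and Yang and Toh [15] prove convergence under other tests with summable errors. Nonsummable errors lead to approximate solutions in Zaslavski [16], under coercivity, and in Le, Mordukhovich and Théra [12], after Tikhonov regularization. Andrews, Carpentier and Taylor [1] study diverging proximal sequences that arise from infeasible problems. In our examples, by contrast, $(P)$ has solutions.

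## 4. Inexact Entropic Proximal Point Algorithm without Boundedness

Put

$$\sigma_k=\lambda_1+\dots+\lambda_k,\qquad\theta_k=\lambda_k/\sigma_k,\qquad a_k=\varepsilon_k/\theta_k .$$

Up to Corollary 4.7, the standing assumptions are:

- (A): $n\ge2$, and $h$ satisfies $H_1$ and $H_2$;
- (B): $\lambda_k>0$ and $\sigma_k\to+\infty$;
- (C): $\varepsilon_k>0$, $\varepsilon_k\to0$, and $\{a_k\}$ is nondecreasing.

A run with smaller errors is also a run for $\{\varepsilon_k\}$, so the convergence statements cover all smaller errors.

By (C), $\theta_k\le\varepsilon_k/a_1\to0$. Fix $k_0\ge1$ such that $\sigma_k\le2\sigma_{k-1}$ for $k>k_0$, and put $\tau=\sigma_{k_0}$. Let $k_j$ be the last index with $\sigma_k\le4^j\tau$, so that $\sigma_{k_j}\ge4^j\tau/2$. For $j\ge1$, the block $B_j=\{k:\ k_{j-1}<k\le k_j\}$ satisfies

$$4^{j-1}\tau<\sigma_k\le4^j\tau\ \ (k\in B_j),\qquad\sum_{k\in B_j}\lambda_k\ge4^{j-1}\tau,\qquad\frac14\le\sum_{k\in B_j}\theta_k\le4. \tag{3}$$

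In particular $\sum\theta_k=+\infty$.

Consider a run for $f\in\Gamma_0(R^n)$. Let $y^k$ be the minimizer of the strongly convex function $\Phi_k$, and put

$$g^k=\frac{\nabla h(x^{k-1})-\nabla h(y^k)}{\lambda_k}\in\partial f(y^k).$$

We call an index $k\ge2$ *slow* if $f(x^{k-1})-f(x^k)\le\varepsilon_k$. Part (a) of the next statement is essentially in [2] and [11].

**Proposition 4.1.**

- (a). *For every $k\ge1$, $g^k\in\partial_{\varepsilon_k}f(x^k)$ and $D_h(x^k,y^k)\le\lambda_k\varepsilon_k$.*
- (b). *If $k$ is slow, then $\|g^k\|\le2L\mu^{-1/2}\sqrt{a_k/\sigma_k}$.*

*Proof.* By Lemma 2.1, for $x\in\operatorname{dom}f$,

$$\Phi_k(x)-\Phi_k(y^k)=\big[f(x)-f(y^k)-\langle g^k,x-y^k\rangle\big]+\lambda_k^{-1}D_h(x,y^k).$$

Both terms on the right are nonnegative. For $x=x^k$ each is at most $\varepsilon_k$, which gives (a).

Since $\Phi_k(y^k)\ge f(x^k)-\varepsilon_k$, the same identity gives

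$$D_h(x,y^k)\le D_h(x,x^{k-1})+\lambda_k\big(f(x)-f(x^k)+\varepsilon_k\big). \tag{4}$$

If $k$ is slow, take $x=x^{k-1}$. By (1), $\|x^{k-1}-y^k\|^2\le4\lambda_k\varepsilon_k/\mu$. Now (b) follows from $H_2$ and $\varepsilon_k/\lambda_k=a_k/\sigma_k$. $\square$

The next estimate follows the pattern of the distance estimate in [14].

**Proposition 4.2.** *For every run and every $u\in\operatorname{dom}f$, there is a constant $C$ such that*

$$\|x^k-u\|\le C\sqrt{a_k\sigma_k}\qquad\text{whenever } k\ge1 \text{ and } f(x^k)\ge f(u).$$

*Proof.* By Lemma 2.1, $H_2$, (1) and Proposition 4.1(a),

$$D_h(u,x^j)\le D_h(u,y^j)+L\sqrt{2\lambda_j\varepsilon_j/\mu}\ \|x^j-u\| .$$

Fix $k$ with $f(x^k)\ge f(u)$. Comparing $\Phi_i(x^i)$ with $\Phi_i(x^{i-1})$ gives $f(x^i)\le f(x^{i-1})+\varepsilon_i$. Hence $f(u)-f(x^j)+\varepsilon_j\le\sum_{i=j}^k\varepsilon_i$ for $1\le j\le k$. With (4), we obtain

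$$D_h(u,x^j)\le D_h(u,x^{j-1})+\lambda_j\sum_{i=j}^k\varepsilon_i+L\sqrt{2\lambda_j\varepsilon_j/\mu}\ \|x^j-u\|. \tag{5}$$

Moreover,

$$\sum_{j\le k}\lambda_j\sum_{i=j}^k\varepsilon_i=\sum_{i\le k}a_i\lambda_i\le a_k\sigma_k,\qquad\sum_{j\le k}\sqrt{\lambda_j\varepsilon_j}\le\sqrt{a_k}\sum_{j\le k}\frac{\lambda_j}{\sqrt{\sigma_j}}\le2\sqrt{a_k\sigma_k}.$$

Let $r=\max_{1\le j\le k}\|x^j-u\|$. Summing (5) up to an index where this maximum is attained gives

$$\tfrac\mu2r^2\le D_h(u,x^0)+a_k\sigma_k+2L\sqrt{2/\mu}\,\sqrt{a_k\sigma_k}\ r .$$

Since $a_k\sigma_k\ge a_1\sigma_1>0$, the claim follows. $\square$

**Theorem 4.3.** *For every $f\in\Gamma_0(R^n)$, every descending run and every $u\in\operatorname{dom}f$,*

$$\sum_{k\ge1}\theta_k\left(\frac{(f(x^k)-f(u)-2\varepsilon_k)_+}{a_k}\right)^{n/2}<+\infty .$$

*Proof.* Put $\delta_k=(f(x^k)-f(u)-2\varepsilon_k)_+/a_k$. This sequence is bounded. We may suppose that $f(x^k)\ge f(u)$ for all $k$, since otherwise $\delta_k=0$ for large $k$.

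If $k\ge2$ is not slow, then

$$a_1\theta_k\le\varepsilon_k<f(x^{k-1})-f(x^k).$$

So $\theta_k$ is summable over these indices, and their contribution is finite.

Let $K$ be the set of slow indices with $\delta_k>0$. For $k\in K$, Proposition 4.1(a) gives

$$p_k:=\langle g^k,x^k-u\rangle\ge f(x^k)-f(u)-\varepsilon_k=a_k\delta_k+\varepsilon_k .$$

With the descent test, it also gives, for $i>k$,

$$\langle g^k,x^i-u\rangle\le p_k+f(x^i)-f(x^k)+\varepsilon_k\le2p_k .$$

Let $r_k=C\sqrt{a_k\sigma_k}$ be the bound of Proposition 4.2. By Proposition 4.1(b), $\|g^k\|r_k\le C'a_k$ on $K$. Therefore

$$\delta_k\le C'\,\frac{p_k}{\|g^k\|\,r_k}\qquad(k\in K).$$

In each block $B_j$ that meets $K$, choose $k(j)\in B_j\cap K$ with $\delta_{k(j)}$ largest. If $i\ge j+6$, then (3) gives $\sigma_{k(i)}\ge4^5\sigma_{k(j)}$, so $r_{k(i)}\ge32\,r_{k(j)}$.

Apply Proposition 2.3 to the vectors $x^{k(j)}-u$ and $g^{k(j)}$, separately in each residue class of $j$ modulo $6$. We obtain $\sum_j\delta_{k(j)}^{n/2}<+\infty$. By (3),

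$$\sum_{k\in K,\ k>k_0}\theta_k\delta_k^{n/2}\le4\sum_j\delta_{k(j)}^{n/2}<+\infty.\qquad\square$$

We now show that this estimate is optimal. Define

$$\alpha_j=a_{k_{j-1}},\qquad A_j=\min_{1\le i\le j}2^{j-i}\alpha_i,\qquad\gamma_j=2^{-j}\sqrt{A_j},\qquad R_j=2^j\sqrt{A_j}.$$

Since $A_{j+1}=\min(2A_j,\alpha_{j+1})$, we have $A_j\le A_{j+1}\le2A_j$. Hence

$$\gamma_j/2\le\gamma_{j+1}\le\gamma_j/\sqrt2,\qquad\sum_{i\ge j}\gamma_i\le4\gamma_j. \tag{6}$$

For $k\in B_j$ we have $a_k\ge A_j$, so (3) gives

$$\sqrt{\varepsilon_k/\lambda_k}\ge\frac{\gamma_j}{\sqrt\tau}\quad(k\in B_j),\qquad\sum_{k\in B_j}\sqrt{\lambda_k\varepsilon_k}\ge\frac{\sqrt\tau}4R_j. \tag{7}$$

Up to constants, $\gamma_j$ is a slope that the errors can offset during $B_j$, and $R_j$ is a distance that they allow the iterates to travel.

**Proposition 4.4.** *Let $\ell_j\ge\gamma_j$, $j\ge1$, be numbers such that $q_j=\ell_j/A_j$ has the chain property in $R^n$, and put $\ell_0=\ell_1$. Then there are $c>0$, a function $f$ and a run for $f$ such that:*

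- (a). *$f$ is convex and $C^\infty$, $\nabla f$ is bounded and Lipschitz, and $\min f=f(0)=0$;*
- (b). *$f(x^k)=c\ell_0$ for $k\le k_0$;*
- (c). *for each $j\ge1$, $f(x^k)$ moves monotonically from $c\ell_{j-1}$ to $c\ell_j$ as $k$ goes from $k_{j-1}$ to $k_j$.*

*Proof.* **Step 1: the function.** Take $v_j,\nu_j$ satisfying (2), with norms at most $M$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t-1$ for $t\ge2$. A symmetric mollification of $(t-1)_+$ is one such function. Put

$$F(x)=\sum_{j\ge1}\gamma_j\,\psi(\langle\nu_j,x\rangle).$$

We have $\sum\gamma_j<+\infty$ and $0\le\psi'\le1$, and every higher derivative of $\psi$ is bounded. So $F$ has the properties in (a). In particular, $F$ is nondecreasing along each ray from $0$.

Let $K_j$ be the convex cone generated by $v_{j-1}$ and $v_j$. By (2), $\langle\nu_i,\cdot\rangle\le0$ on $K_j$ for $i\le j-2$. Hence (6) gives

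$$\|\nabla F\|\le6M\gamma_j\quad\text{on }K_j. \tag{8}$$

For $v\in[v_{j-1},v_j]$, we have $\langle\nu_j,2R_jv\rangle\ge2R_jq_j=2\ell_j/\gamma_j\ge2$. Since $\psi(t)\ge t/2$ for $t\ge2$,

$$F(2R_jv)\ge\ell_j. \tag{9}$$

**Step 2: the path.** Let $G_j$ be the gauge of $\{F\le\ell_j\}$. This set is a closed convex neighbourhood of $0$, so $G_j$ is convex and continuous. Put $v(t)=(1-t)v_{j-1}+tv_j$ for $0\le t\le1$.

By (9) and convexity, $F(sv(t))>\ell_j$ for $s>2R_j$. Thus $G_j(v(t))\ge1/(2R_j)$. The function $r(t)=1/G_j(v(t))$ therefore takes values in $(0,2R_j]$, and $F(r(t)v(t))=\ell_j$.

As the reciprocal of a positive convex function, $r$ has at most two intervals of monotonicity. Its total variation is at most $4R_j$. So the arc $t\mapsto r(t)v(t)$ has length at most

$$M\cdot4R_j+2R_j\cdot2M=8MR_j .$$

For $j\ge2$, the end of arc $j-1$ and the start of arc $j$ lie on the ray through $v_{j-1}$, at distance at most $2MR_j$. Prefix arc $j$ with the segment joining these two points.

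We obtain consecutive paths $\Gamma_j\subset K_j$, $j\ge1$, of length at most $10MR_j$. Along $\Gamma_j$, the function $F$ moves monotonically from $\ell_{j-1}$ to $\ell_j$.

**Step 3: the run.** For $k\le k_0$, let $z^k$ be the start of $\Gamma_1$. Place the points $z^k$, $k\in B_j$, in order along $\Gamma_j$, with $z^{k_j}$ at its end. Choose them so that the length of path between $z^{k-1}$ and $z^k$ is proportional to $\sqrt{\lambda_k\varepsilon_k}$.

By (7) and (8), there is a constant $C$ such that

$$\|z^k-z^{k-1}\|\le C\sqrt{\lambda_k\varepsilon_k},\qquad\|\nabla F(z^k)\|\le C\sqrt{\varepsilon_k/\lambda_k}.$$

After increasing $C$, these bounds also hold for $1\le k\le k_0$.

For $\eta>0$, put $f(x)=\eta^2F(x/\eta)$ and $x^k=\eta z^k$. Fix $k$, and write $g=\nabla f(x^k)=\eta\nabla F(z^k)$ and $d=\|x^k-x^{k-1}\|$. For every $y$, convexity and (1) give

$$\begin{aligned}\Phi_k(y)&\ge f(x^k)-\|g\|d-\|g\|\|y-x^{k-1}\|+\frac{\mu}{2\lambda_k}\|y-x^{k-1}\|^2\\&\ge f(x^k)-\|g\|d-\frac{\lambda_k\|g\|^2}{2\mu}.\end{aligned}$$

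Consequently,

$$\Phi_k(x^k)-\inf\Phi_k\le\frac{Ld^2}{2\lambda_k}+\|g\|d+\frac{\lambda_k\|g\|^2}{2\mu}\le\eta^2C^2\Big(\frac L2+1+\frac1{2\mu}\Big)\varepsilon_k .$$

For small $\eta$ this is at most $\varepsilon_k$ for every $k$. So $\{x^k\}$ is a run, and (a)–(c) hold with $c=\eta^2$. $\square$

**Theorem 4.5.** *Let $\{\Delta_k\}$ be positive and nonincreasing, with*

$$\sum_k\theta_k(\Delta_k/a_k)^{n/2}<+\infty .$$

*Then there are a function $f$ as in Proposition 4.4(a), a descending run and $c>0$ such that*

$$f(x^k)-\min f\ge c\,\Delta_k\qquad\text{for all }k\ge1.$$

*Proof.* Put $t_j=\Delta_{k_{j-1}}/\alpha_j$. The sequence $\Delta_k/a_k$ is nonincreasing, so (3) gives

$$t_{j+1}^{n/2}\le4\sum_{k\in B_j}\theta_k(\Delta_k/a_k)^{n/2}.$$

Thus $\sum t_j^{n/2}<+\infty$. By the definition of $A_j$, we have $\Delta_{k_{j-1}}/A_j\le\max_{i\le j}2^{i-j}t_i$. Hence

$$\sum_j(\Delta_{k_{j-1}}/A_j)^{n/2}\le\sum_it_i^{n/2}\sum_{j\ge i}2^{(i-j)n/2}<+\infty .$$

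Take $\ell_j=\Delta_{k_{j-1}}+\gamma_j$. Both $\ell_j$ and $q_j=\ell_j/A_j$ are nonincreasing. Since $\gamma_j/A_j\le2^{-j}A_1^{-1/2}$, we have $\sum q_j^{n/2}<+\infty$.

Propositions 2.5(a) and 4.4 now give a descending run with $f(x^k)\ge c\ell_j\ge c\Delta_k$ for $k\in B_j$. A smaller $c$ also covers the indices $k\le k_0$. $\square$

**Theorem 4.6.** *Assume (A), (B) and (C). Then:*

- (a). *Every descending run, for every $f\in\Gamma_0(R^n)$, is minimizing if and only if*

$$\sum_k\theta_k\,(\theta_k/\varepsilon_k)^{n/2}=+\infty. \tag{10}$$

- (b). *Every run, for every $f\in\Gamma_0(R^n)$, is minimizing if and only if $\sup_k\varepsilon_k/\theta_k<+\infty$.*

*When either condition fails, the corresponding counterexample can be chosen with $f$ as in Proposition 4.4(a). In case (b), it can be chosen with $\limsup f(x^k)=+\infty$.*

*Proof.* (a). Suppose that a descending run is not minimizing. Then $\lim f(x^k)>f(u)$ for some $u$. Since $\varepsilon_k\to0$, Theorem 4.3 gives $\sum\theta_ka_k^{-n/2}<+\infty$, so (10) fails. Conversely, if (10) fails, apply Theorem 4.5 with $\Delta_k=1$.

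(b). We treat the two implications in turn.

**Case 1: $\{a_k\}$ is unbounded.** Then $\alpha_j\to+\infty$, and the recursion $A_{j+1}=\min(2A_j,\alpha_{j+1})$ gives $A_j\to+\infty$. Choose $j_1<j_2<\cdots$ with $A_{j_m}\ge4^m$. Put $\ell_j=\gamma_j+2^m$ if $j=j_m$, and $\ell_j=\gamma_j$ otherwise.

Then $\sum\ell_j/A_j<+\infty$. Propositions 2.5(b) and 4.4 give a run with $f(x^k)\ge c\,2^m$ at $k=k_{j_m}$.

**Case 2: $\{a_k\}$ is bounded.** Suppose that some run is not minimizing. Then there are $u\in\operatorname{dom}f$ and $c>0$ such that the set

$$K=\{k\ge1:\ f(x^k)\ge f(u)+2c\}$$

is infinite.

We claim that $K$ contains infinitely many slow indices. Otherwise, every large $k\in K$ satisfies $f(x^{k-1})>f(x^k)+\varepsilon_k$, and so $k-1\in K$. By downward induction, every large $k$ belongs to $K$ and satisfies this inequality. Since $\sum\varepsilon_k\ge a_1\sum\theta_k=+\infty$, we get $f(x^k)\to-\infty$, a contradiction.

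Let $K'$ be the infinite set of slow indices $k\in K$ with $\varepsilon_k\le c$. By Propositions 4.1(b) and 4.2, the vectors

$$w^k=(x^k-u)/\sqrt{\sigma_k},\qquad\nu^k=\sqrt{\sigma_k}\,g^k$$

are bounded on $K'$. By Proposition 4.1(a),

$$c\le f(x^k)-f(u)-\varepsilon_k\le\langle\nu^k,w^k\rangle\le C\qquad(k\in K').$$

In particular, $f(x^k)$ is bounded on $K'$. Let $(w,\nu)$ be a cluster point of $\{(w^k,\nu^k)\}_{k\in K'}$. Then $\langle\nu,w\rangle\ge c$.

On the other hand, for $k,i\in K'$,

$$\langle g^k,x^i-u\rangle\le\langle\nu^k,w^k\rangle+f(x^i)-f(x^k)+\varepsilon_k\le C'.$$

Divide by $\sqrt{\sigma_i}$ and let $i\to+\infty$ along a subsequence with $w^i\to w$. This gives $\langle g^k,w\rangle\le0$ for every $k\in K'$. Hence $\langle\nu,w\rangle\le0$, a contradiction. $\square$

**Corollary 4.7.** *Assume (A) and (C), with constant steps $\lambda_k=\lambda>0$. Then:*

- (a). *For $\varepsilon_k=(\log(k+1))^\beta/k$ with $\beta\ge0$, all descending runs for all $f$ are minimizing if and only if $\beta\le2/n$. All runs for all $f$ are minimizing if and only if $\beta=0$.*
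- (b). *Let $\{\Delta_k\}$ be positive and nonincreasing. There are $f\in\Gamma_0(R^n)$ with a minimizer, a descending run and $c>0$ such that $f(x^k)-\min f\ge c\Delta_k$ for all $k\ge1$ if and only if*

$$\sum_k\frac1k\Big(\frac{\Delta_k}{k\varepsilon_k}\Big)^{n/2}<+\infty .$$

- (c). *For $\varepsilon_k=1/k$, every descending run for a function with a minimizer satisfies*

$$f(x^k)-\min f=o\big((\log k)^{-2/n}\big).$$

*Some such run satisfies $f(x^k)-\min f\ge c\,\big(\log k\,(\log\log k)^2\big)^{-2/n}$ for all $k\ge3$, with $c>0$.*

*Proof.* Here $\theta_k=1/k$ and $a_k=k\varepsilon_k$, so (a) follows from Theorem 4.6.

Sufficiency in (b) is Theorem 4.5. For necessity, apply Theorem 4.3 with a minimizer $u$. The term $2\varepsilon_k$ may be dropped there, because $\sum k^{-1}(2/k)^{n/2}<+\infty$.

For (c), put $\Delta_k=f(x^k)-\min f$. The same argument gives $\sum\Delta_k^{n/2}/k<+\infty$. By monotonicity,

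$$\Delta_k^{n/2}\sum_{\sqrt k<i\le k}\frac1i\le\sum_{i>\sqrt k}\frac{\Delta_i^{n/2}}i\longrightarrow0 .$$

The sum on the left is asymptotic to $\frac12\log k$, which proves the first claim. The second follows from (b). $\square$

**Remark 4.8.** The proof of Proposition 4.4 is valid in any Hilbert space. In $\ell^2$, take $\ell_j=1+\gamma_j$ and use Proposition 2.5(c). For $h=\frac12\|\cdot\|^2$, constant steps and $\varepsilon_k=a/k$ with any $a>0$, this gives a descending run that is not minimizing. So no bound valid in all Hilbert spaces can give convergence for errors of order $1/k$.

We end with a kernel that has a boundary, and we drop assumptions (A) and (C). Let $S=R\times(0,+\infty)$ and

$$h(s,t)=\tfrac12(s^2+t^2)+t\log t-t .$$

Then $D_h$ is the sum of half the squared Euclidean distance and $\kappa(t,t')=t\log(t/t')-t+t'$. So $h$ belongs to $C(S)$, it is $C^2$ and strongly convex on $S$, $\operatorname{Im}\nabla h=R^2$, and $D_h$ is jointly convex.

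This kernel meets every requirement of Theorem 3.1. The example below shows that boundedness cannot be removed from that theorem, however small the positive errors are. It uses the stalling of entropic methods near the boundary, which is studied in [7].

**Proposition 4.9.** *For this kernel, let $\lambda_k>0$ with $\sum\lambda_k=+\infty$, and let $\varepsilon_k>0$ be arbitrary. There are $f\in\Gamma_0(R^2)$ with $\overline{\operatorname{dom}f}\subset S$ and $\min f=0$, and a descending run with $f(x^k)\to1$.*

*Proof.* Let $s_0=0$, and let $s_k$ minimize $e^{-s}+(s-s_{k-1})^2/(2\lambda_k)$. Then $s_k=s_{k-1}+\lambda_ke^{-s_k}$, so $s_k$ increases strictly to $+\infty$. Choose a nonincreasing sequence $t_k\in(0,1]$ with

$$t_{k-1}\le\min\Big\{\frac{\lambda_k\varepsilon_k}{1+e^{\lambda_k}},\ e^{-s_{k-1}}-e^{-s_k}\Big\}\qquad(k\ge1). \tag{11}$$

The function $\varphi(s)=\sup_{k\ge1}t_k(1-s/s_k)_+$ is finite, convex and positive on $R$, and $\varphi(s_k)\le t_k$ for all $k$. Put

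$$f(s,t)=(1+e^{-s}-t)_+\ \text{ if }t\ge\varphi(s),\qquad f(s,t)=+\infty\ \text{ otherwise}.$$

The domain of $f$ is a closed subset of $S$, and $\min f=0$. Let $x^k=(s_k,t_k)$. By (11), $f(x^k)$ decreases to $1$.

It remains to check the error test. We have $f(s,t)\ge1+e^{-s}-t$ and

$$\min_{t\ge0}\{-t+\lambda_k^{-1}\kappa(t,t_{k-1})\}=-\lambda_k^{-1}t_{k-1}(e^{\lambda_k}-1).$$

Put $m_k=1+e^{-s_k}+(s_k-s_{k-1})^2/(2\lambda_k)$. It follows that

$$\inf\Phi_k\ge m_k-\lambda_k^{-1}t_{k-1}(e^{\lambda_k}-1).$$

Since $t_k\le t_{k-1}\le1$, both $\kappa(t_k,t_{k-1})$ and $(t_k-t_{k-1})^2/2$ are at most $t_{k-1}$. So $\Phi_k(x^k)\le m_k+2t_{k-1}/\lambda_k$. By (11), $\Phi_k(x^k)-\inf\Phi_k\le\varepsilon_k$. $\square$

## 5. Conclusion

For strongly convex kernels with Lipschitz gradient on $R^n$, $n\ge2$, and under (B) and (C), condition (10) is exactly what replaces the boundedness hypothesis of [11] for convergence of the values. With constant steps:

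- With the descent test, errors $(\log k)^\beta/k$ are tolerated if and only if $\beta\le2/n$.
- Without the descent test, the criterion is $\varepsilon_k=O(1/k)$ for every $n\ge2$.
- In $\ell^2$, errors $a/k$ can already prevent convergence, even with the descent test.

The monotonicity of $\varepsilon_k/\theta_k$ is used in both directions of the proof. We do not claim a characterization for error sequences that lack it.
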